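# Randomly Coloring Any Graph Takes Ω(n log n) Glauber Steps When k > Δ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove a lower bound, independent of the degree, on the mixing time of the heat-bath Glauber dynamics for proper $k$-colorings.

Let $G$ be any graph with $n$ vertices and maximum degree $\Delta$, and let $k\ge\max\{3,\Delta+1\}$. We show that once $n$ exceeds an absolute constant, the mixing time is more than $10^{-4}\,n\ln n$. The bound holds from all but a vanishing fraction of initial colorings. Hayes and Sinclair proved an $\Omega(n\log n)$ bound for fixed $\Delta$, and showed that for general spin systems the dependence on $\Delta$ cannot be removed. Our result shows that Hayes's $O(n\log n)$ upper bounds, for graphs of girth at least five and degree $\Omega(\log n)$, are within a constant factor of the truth on every graph to which they apply.

The proof rests on a new inequality for Kempe-chain flips. When $k>\Delta$, it shows that disagreements grow, in mean square, at a rate bounded by an absolute constant. In the worst case their growth rate can be of order $\Delta$.

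**Keywords:** Glauber dynamics, graph coloring, mixing time, lower bounds, Kempe chains.

## 1. INTRODUCTION

The heat-bath Glauber dynamics generates a random proper $k$-coloring of a graph by repeatedly choosing a random vertex and giving it a random color that none of its neighbors has. Following Hayes [6], we define the *mixing time* as the number of steps needed, from the worst start, to come within total variation distance $1/2$ of the uniform distribution. A lower bound for this threshold also holds for every smaller threshold.

Upper bounds of order $n\log n$ are now known very widely. Jerrum [8] obtained one for $k\ge(2+\epsilon)\Delta$. Dyer and Frieze [4] and Molloy [10] used fewer colors on graphs of large degree and girth. Hayes [6] reduced the girth to a constant. For $\Delta=\Omega(\log n)$, he needs girth five if $k/\Delta$ is bounded above $1.763\ldots$, and girth six if it is bounded above $1.489\ldots$. Recently Boban et al. [2] proved $O(n\log n)$ mixing on all graphs of large maximum degree with $k\ge(1+\epsilon)\Delta$. Mizgerd [9] proved polynomial mixing for all $k\ge\Delta+2$, and gave examples with $k=\Delta+2$ that need $\Omega(n^{4/3})$ steps.

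Could some of these graphs mix in $o(n\log n)$ steps? The introduction of [6] says no, on the grounds that the dynamics has to visit every vertex. Hayes and Sinclair [7] later pointed out that this reasoning is not a proof. Even on the edgeless graph with two colors, the chain mixes while about $\sqrt n$ vertices are still unvisited.

Dyer, Goldberg and Jerrum [5] proved an $\Omega(n\log n)$ bound for colorings of a path. Hayes and Sinclair [7] proved one for every nontrivial Glauber dynamics on a graph of *fixed* maximum degree. Their constant deteriorates with $\Delta$. Even without hard constraints their bound has order $n\log n/(\Delta\log\Delta)$, which is not superlinear at the degrees considered in [4, 6, 10]. They also constructed Glauber dynamics with mixing time $O(n\log n/\log\Delta)$, so a bound free of $\Delta$ must use something about the model. Ding and Peres [3] proved such a bound for the ferromagnetic Ising model using monotonicity, which colorings lack. To our knowledge, no such bound was known for colorings.

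### Main Contributions

We prove the lower bound asserted in [6], with no assumption on degree or girth. Let $G$ have $n$ vertices and maximum degree $\Delta$. Let $P$ be the transition matrix of the dynamics, and $\pi$ the uniform distribution on the set $\Omega$ of proper $k$-colorings.

**THEOREM 1.** *There is an absolute constant $n_0$ such that the following holds whenever $n\ge n_0$ and $k\ge\max\{3,\Delta+1\}$. For all but a $2n^{-1/10}$ fraction of the colorings $x\in\Omega$, and all $t\le10^{-4}n\ln n$,*
$$\|P^t(x,\cdot)-\pi\|_{TV}\ \ge\ 1-\frac1k-n^{-1/30}.$$
*In particular, the mixing time exceeds $10^{-4}n\ln n$.*

Together with the upper bound of [2], this determines the order of the mixing time whenever a constant fraction of the colors are spare and the maximum degree is large.

**COROLLARY 2.** *For every $\epsilon\in(0,1]$ there is a $C$ such that the mixing time is $\Theta(n\log n)$, with constants depending only on $\epsilon$, in the following cases:*

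1. *for every graph with $\Delta\ge C$, if $k\ge(1+\epsilon)\Delta$;*
2. *with probability $1-o(1)$ for the random graph $G(n,p)$, if $pn\ge C\ln n$ and $k\ge(1+\epsilon)pn$.*

These cases include the settings of all three main theorems of [6].

Our main tool concerns Kempe chains. A *flip* is an ordered pair $e=(x,y)$ of proper colorings in which $y$ arises from $x$ by exchanging two colors on one connected component of the subgraph induced by those colors. We call that component the *support* $S(e)$. For a map $F$ from $\Omega$ to a real normed space, define its *energy* by
$$\mathcal E(F):=\sum_{\text{flips }e=(x,y)}\frac{|F(x)-F(y)|^2}{|S(e)|^2}.$$
Write $PF(x)=\sum_yP(x,y)F(y)$.

**THEOREM 3.** *For every graph, every $k>\Delta$, and every map $F$ from $\Omega$ to a real normed space,*
$$\mathcal E(PF)\le\Big(1+\frac{1014}{n}\Big)\mathcal E(F).$$

We have not tried to optimize the constants. The edgeless graph with a fixed number of colors shows that $10^{-4}$ cannot be replaced by anything larger than $1/2$. We do not determine the best constant, and we do not treat $k\le\Delta$.

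### Overview

As in [5, 7], we look for a statistic that remembers the initial coloring. Reversibility shows that after $t$ steps, the number of vertices carrying their initial color exceeds $n/k$ by roughly $ne^{-t/n}$ or more on average. This is the complete monotonicity argument of [7]; see also [1].

The difficulty is to show that this excess is typical, and is not produced by a rare event. For that we must bound how far the effect of a single update can spread. Hayes and Sinclair use paths of disagreement, which is where their dependence on $\Delta$ enters. Jerrum's coupling bounds the growth rate of disagreements by $\Delta/(k-\Delta)$ per $n$ steps. This would suffice for $k\ge(1+\epsilon)\Delta$, with a constant depending on $\epsilon$, but the rate is unbounded as $k$ approaches $\Delta$. Local uniformity [4, 6] cannot repair this on general graphs, since a vertex in a near-clique may always have very few available colors.

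Theorem 3 replaces the worst-case growth rate by an average over flips. Kempe flips were used for sampling by Wang, Swendsen and Kotecký [12] and by Vigoda [11]. Mizgerd [9] also uses a size-weighted Kempe energy, and charges parts of it to single-site moves, in order to bound the spectral gap. Our inequality has a different purpose. It controls growth along the Glauber dynamics itself, and it holds for every norm. We need it for the $\ell_1$ norm.

### Organization of the Paper

Section 2 fixes notation and states the lemmas needed for Theorem 1, which is proved in Section 3. Section 4 proves Theorem 3. Section 5 proves the lemmas of Section 2. Section 6 proves Corollary 2.

### The Big Picture

The following example motivates Section 4. Let $G$ be $K_{\Delta+1}$ with one edge $vv'$ removed, and let $k=\Delta+2$. Let $x$ give $v$ and $v'$ the same color, and obtain $y$ by moving $v$ to an unused color. Each of the other $\Delta-1$ vertices has three available colors in $x$ and two in $y$. Updating any of them in both colorings creates a new disagreement with probability at least $1/3$. So one disagreement can have order $\Delta$ children.

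We count parents instead. Suppose two colorings differ by a flip and we update $u$. We can keep them one flip apart unless some color is *repeated* among the neighbors of $u$. When $k>\Delta$, a vertex with $A$ available colors has fewer than $2A$ neighbors with repeated colors. A new disagreement at $u$ therefore has only $O(A)$ possible parents, and each produces it with probability at most about $1/A$. The product is bounded independently of $\Delta$. Section 4 turns this count into a mean-square estimate.

## 2. MAIN TECHNICAL LEMMAS

**NOTATION 4.** Throughout, $G=(V,E)$ has $n$ vertices and $k>\Delta$. The neighbor set of $u$ is $\Gamma(u)$, and $[k]=\{1,\dots,k\}$. For $x\in\Omega$, let
$$L(x,u):=[k]\setminus x(\Gamma(u)),\qquad A(x,u):=|L(x,u)|.$$
Note that $x(u)\in L(x,u)$. For $c\in L(x,u)$, we write $x^{u,c}$ for $x$ with $u$ recolored $c$. We set $T:=\lfloor10^{-4}n\ln n\rfloor$.

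**DEFINITION 5.** Let $P_u$ be the kernel that moves $x$ to $x^{u,c}$, with $c$ uniform in $L(x,u)$. The *Glauber dynamics* $(X_t)$ has kernel $P=\frac1n\sum_uP_u$. Its array of marginals is
$$m_t(x):=\big(\Pr(X_t(v)=c\mid X_0=x)\big)_{v\in V,\,c\in[k]}.$$
We give such arrays the norm $|m|:=\frac12\sum_{v,c}|m_{v,c}|$. The *bias* of a distribution on $\Omega$ is the distance from its array of marginals to the constant array $1/k$. A *color count* is a function of the form $y\mapsto|\{v\in W:y(v)=c\}|$, where $W\subseteq V$ and $c\in[k]$.

Each $P_u$ is an orthogonal projection in $L^2(\pi)$. Hence $P$ is symmetric and its eigenvalues lie in $[0,1]$. We never use irreducibility, which can fail when $k=\Delta+1$.

The first lemma is the only place where Theorem 3 is applied.

**LEMMA 6.** *If $X_0$ has distribution $\pi$, then for every $t\ge0$,*
$$\mathrm E\,|m_t(X_0)-m_t(X_1)|^2\le k\,e^{1014t/n}.$$

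From it we deduce that, for most starts, the distribution at time $T$ is both biased and concentrated.

**LEMMA 7.** *Let $n$ be sufficiently large and $3\le k\le n^{1/20}$. For all but an $n^{-1/10}$ fraction of $x\in\Omega$, the bias of $P^T(x,\cdot)$ is at least $n^{0.9}$.*

**LEMMA 8.** *Let $n$ be sufficiently large and $k\le n^{1/20}$. For all but an $n^{-1/10}$ fraction of $x\in\Omega$, every color count has variance at most $n^{1.3}$ under $P^T(x,\cdot)$.*

We do not need concentration under $\pi$. The symmetry among the colors takes its place.

**LEMMA 9.** *Let $\mu$ be a distribution on $\Omega$ with bias at least $\delta>0$, under which every color count has variance at most $s$. Then*
$$\|\mu-\pi\|_{TV}\ge1-\frac1k-\frac{4k^5s}{\delta^2}.$$

Lemmas 6–9 are proved in Section 5. Here and below, "sufficiently large" refers to an absolute constant.

## 3. PROOF OF THEOREM 1

The distance to $\pi$ does not increase with time, so it is enough to consider $t=T$.

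Suppose $k\le n^{1/20}$. For all but a $2n^{-1/10}$ fraction of starts, Lemmas 7 and 8 allow us to apply Lemma 9 with $\delta=n^{0.9}$ and $s=n^{1.3}$. The distance is then at least $1-1/k-4n^{-1/4}$.

Suppose instead that $k>n^{1/20}$, and fix any $x$. Let $Z$ count the vertices not selected in the first $T$ steps. Then $\mathrm EZ=n(1-1/n)^T\ge n^{0.999}$. Also $\mathrm{Var}\,Z\le\mathrm EZ$, because $(1-2/n)^T\le(1-1/n)^{2T}$. By Chebyshev's inequality, $X_T$ agrees with $x$ on at least $n^{0.99}$ vertices with probability at least $1-4n^{-0.999}$.

A sample from $\pi$ agrees with $x$ on $n/k<n^{0.95}$ vertices on average. So it has $n^{0.99}$ or more agreements with probability at most $n^{-0.04}$. The distance is therefore at least $1-4n^{-0.999}-n^{-0.04}$.

In both cases the stated bound follows for large $n$. Since $k\ge3$, it exceeds $1/2$. $\square$

## 4. ESTABLISHING THE ENERGY INEQUALITY

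This section proves Theorem 3. We describe an update as an averaging operation on flips, plus an error. The averaging removes some energy, and we use what it removes to pay for the error.

**NOTATION 10.** The two colors exchanged by a flip are its *active* colors. For $c\ne z(v)$, let $\phi(z,v,c)$ be the flip that starts at $z$, has active colors $z(v)$ and $c$, and has $v$ in its support. A flip is *simple* if its support is one vertex. For real functions on flips, put
$$\langle g,h\rangle:=\sum_e\frac{g(e)h(e)}{|S(e)|^2},\qquad\|g\|^2:=\langle g,g\rangle.$$
Let $\nabla F(x,y):=|F(x)-F(y)|$. For the rest of the section we fix $F$ and write
$$g:=\nabla F,\qquad N:=\|g\|^2=\mathcal E(F).$$
Finally, let $R(z,u)$ be the set of neighbors of $u$ whose color in $z$ occurs at least twice on $\Gamma(u)$.

The hypothesis $k>\Delta$ enters through the following count.

**OBSERVATION 11.** *At most $A(z,u)-1$ colors are repeated on $\Gamma(u)$, and $|R(z,u)|\le2(A(z,u)-1)$.*

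PROOF. Let $i_c\ge1$ be the multiplicity of a color $c$ present on $\Gamma(u)$. Then
$$\sum_c(i_c-1)=|\Gamma(u)|-(k-A(z,u))\le A(z,u)-1.$$
Each repeated color has $i_c-1\ge1$ and $i_c\le2(i_c-1)$. $\square$

### 4.1 Updating a Flip

**DEFINITION 12.** Two flips $(x,y)$ and $(x',y')$ are in the same *$u$-class* if $x=x'$ and $y=y'$ on $V\setminus\{u\}$. The operator $Q_u$ replaces a function on flips by its unweighted average over each $u$-class.

Fix a flip $e=(x,y)$ and a vertex $u$, and let $S^-:=S(e)\setminus\{u\}$. Let $B$ be the set of inactive colors in $L(x,u)$. It is also the set of inactive colors in $L(y,u)$. Write $e_d:=(x^{u,d},y^{u,d})$.

**LEMMA 13.** *The $u$-class of $e$ has exactly one of the following types. In types III–VI, $u$ has a neighbor in $S^-$.*

- **I.** *$S^-$ is empty. Every member of the class has support $\{u\}$.*
- **II.** *$S^-$ is nonempty and contains no neighbor of $u$. Then $L(x,u)=L(y,u)$, and the class is $\{e_d:d\in L(x,u)\}$.*
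- **III.** *In each of $x$ and $y$, both active colors occur on $\Gamma(u)$. Both lists equal $B$, and the class is $\{e_d:d\in B\}$.*
- **IV.** *In exactly one coloring $z\in\{x,y\}$, an active color $c$ is missing from $\Gamma(u)$. Then $L(z,u)=B\cup\{c\}$, the other list is $B$, and the class is $\{e_d:d\in B\}$. Moreover, $e$ or its reverse is $\phi(z,v,c)$ for some $v\in R(z,u)$.*
- **V.** *In each of $x$ and $y$, an active color is missing from $\Gamma(u)$, and $S^-$ is connected. The class is $\{e_d:d\in B\}\cup\{e^*\}$. Here $e^*$ gives $u$ the missing color in each coloring, and has support $S^-\cup\{u\}$.*
- **VI.** *In each of $x$ and $y$, an active color is missing from $\Gamma(u)$, and $S^-$ is disconnected. The class is $\{e\}$. Moreover, $u\in S(e)$, and $u$ has at least two neighbors in $S(e)$.*

*Except in type V, all members of a class have the same support.*

PROOF. The restrictions of $x$ and $y$ to $V\setminus\{u\}$ determine $S^-$. They also determine the active colors if $S^-\neq\emptyset$. So the type depends only on the class, and every member has support $S^-$ or $S^-\cup\{u\}$.

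Type I is immediate. In type II, the set $S^-\cup\{u\}$ is disconnected, so every member has support $S^-$. This set remains a two-colored component however $u$ is recolored.

Now let $u$ have a neighbor in $S^-$. A member with support $S^-$ must give $u$ a color $d\in B$. Such a pair $e_d$ is a flip exactly when $S^-$ is connected. A member with support $S^-\cup\{u\}$ must give $u$ an active color in both colorings. This is impossible in types III and IV, so there $S(e)=S^-$ is connected and the class is as stated.

In type IV, the coloring other than $z$ shows both active colors on $\Gamma(u)$. Thus $u$ has at least two actively colored neighbors. They all have the same color in $z$, and one of them, $v$, lies in $S^-$. This gives the last claim for type IV.

In types V and VI, the actively colored neighbors of $u$ share one color in $x$ and share one color in $y$. One of them lies in $S^-$, so all of them do. Hence $e^*$ is a flip, and it is the only member whose support contains $u$. If $S^-$ is disconnected, then $e=e^*$ and $u$ is a cut vertex of its support. $\square$

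Only types IV and VI produce errors.

**DEFINITION 14.** With $z$ and $c$ as in Lemma 13 in the first case, define
$$h_u(e):=\begin{cases}\dfrac{g(z,z^{u,c})}{A(z,u)}&\text{in type IV},\\[3mm]\displaystyle\sum_{z\in\{x,y\}}\frac1{A(z,u)}\sum_{d\in L(z,u)}g(z,z^{u,d})&\text{in type VI},\\[3mm]0&\text{otherwise.}\end{cases}$$

**LEMMA 15.** *On every flip, $\nabla(P_uF)\le Q_u(g+h_u)$.*

PROOF. In type I the left side is zero. In types II, III and V, a uniformly random member of the class is a coupling of $P_u(x,\cdot)$ and $P_u(y,\cdot)$. So the left side is at most $Q_ug$.

In type IV we have
$$P_uF(z)=\frac1{|B|}\sum_{d\in B}\left(F(z^{u,d})+\frac{F(z^{u,c})-F(z^{u,d})}{A(z,u)}\right).$$
In the other coloring, $P_uF$ is the plain average over $d\in B$. Subtracting and taking norms bounds the left side by the average of $g(e_d)+h_u(e_d)$.

In type VI, use the triangle inequality through $F(x)$ and $F(y)$. $\square$

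### 4.2 The Energy Removed by Averaging

For a $u$-class $\mathcal C$, let $\bar g$ be the average of $g$ on $\mathcal C$, and let $s(\mathcal C)$ be the smallest support size in $\mathcal C$. Put
$$D(\mathcal C):=\sum_{e\in\mathcal C}(g(e)-\bar g)^2,\qquad D:=\sum_u\ \sum_{u\text{-classes }\mathcal C}\frac{D(\mathcal C)}{s(\mathcal C)^2}.$$

**LEMMA 16.** *We have*
$$\sum_u\|g-Q_ug\|^2\le D\qquad\text{and}\qquad\sum_u\|Q_ug\|^2\le(n+6)N-D.$$

PROOF. The first bound follows from $|S(e)|\ge s(\mathcal C)$.

For the second, a class with $s(\mathcal C)=s$ contributes to $\|Q_ug\|^2$ at most
$$\frac{|\mathcal C|\,\bar g^2}{s^2}=\frac1{s^2}\sum_{e\in\mathcal C}g(e)^2-\frac{D(\mathcal C)}{s^2}.$$
The first term on the right is the contribution of $\mathcal C$ to $N$, unless $\mathcal C$ has type V and $|S(e^*)|=s+1$. In that case it is larger by
$$\Big(\frac1{s^2}-\frac1{(s+1)^2}\Big)g(e^*)^2\le\frac{6\,g(e^*)^2}{|S(e^*)|^3}.$$
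A flip can play the role of $e^*$ only for vertices $u$ in its support. So these excesses sum to at most $6N$. $\square$

We will use $D$ to move energy from a class onto a chosen part of it.

**OBSERVATION 17.** *If $\mathcal C'$ is a nonempty subset of a class $\mathcal C$, then*
$$\frac{|\mathcal C'|}{|\mathcal C|}\sum_{e\in\mathcal C}g(e)^2\le2\sum_{e\in\mathcal C'}g(e)^2+3D(\mathcal C).$$

PROOF. The left side is at most $|\mathcal C'|\bar g^2+D(\mathcal C)$. Now sum $\bar g^2\le2g(e)^2+2(g(e)-\bar g)^2$ over $e\in\mathcal C'$. $\square$

### 4.3 The Errors Around One Vertex

The main estimate concerns the type IV errors at the neighbors of a single vertex. For $z\in\Omega$, $v\in V$ and $c\ne z(v)$, let $j(z,v,c)$ be the number of neighbors of $v$ with color $c$. Define
$$U(z,v,c):=\{u\in\Gamma(v):\ v\in R(z,u),\ c\in L(z,u)\setminus\{z(u)\}\},$$
$$H(z,v,c):=\sum_{u\in U(z,v,c)}\frac{g(z,z^{u,c})}{A(z,u)}.$$

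**LEMMA 18.** *We have*
$$\sum_{z,v,c}\frac{H(z,v,c)^2}{1+j(z,v,c)}\le248N+60D.$$

PROOF. First fix $(z,v,c)$ with $U=U(z,v,c)$ nonempty. Write $\lambda_u:=1/A(z,u)$ and $\rho:=\sum_{u\in U}\lambda_u$. For $u,w\in U$, say that $w$ *rejects* $u$ if
$$u\in R(z,w)\quad\text{and}\quad A(z,w)<2A(z,u).$$
Let $\sigma_u$ be the sum of $\lambda_w$ over those $w\in U$ that do not reject $u$.

By Observation 11, each $w$ rejects at most $2/\lambda_w$ vertices $u$, and each of these has $\lambda_u<2\lambda_w$. Therefore
$$\sum_{u\in U}\lambda_u(\rho-\sigma_u)\le4\rho.$$
It follows that the vertices with $\sigma_u<\rho/2$ have total $\lambda$-weight at most $8$. Treating them separately from the rest gives
$$\sum_{u\in U}\frac{\lambda_u}{4+\sigma_u}\le\frac84+\frac{\rho}{\rho/2}=4.$$
By Cauchy–Schwarz,
$$H(z,v,c)^2\le4\sum_{u\in U}\lambda_u(4+\sigma_u)\,g(z,z^{u,c})^2.\tag{1}$$

The term $w=u$ contributes at most $1$ to $\sigma_u$. Every other $w$ counted in $\sigma_u$ satisfies one of the following:

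- **(W1)** $w$ is not adjacent to $u$;
- **(W2)** $w$ is adjacent to $u$, and $u\notin R(z,w)$;
- **(W3)** $u\in R(z,w)$, and $A(z,w)\ge2A(z,u)$.

For $i=1,2,3$, let $\Sigma_i$ be the sum of
$$\frac{g(z,z^{u,c})^2}{A(z,u)\,A(z,w)\,(1+j(z,v,c))}$$
over all $(z,v,c)$ and all distinct $u,w\in U(z,v,c)$ satisfying (W$i$).

For a fixed simple flip $(z,z^{u,c})$, the vertex $v$ must lie in $R(z,u)$, and
$$\frac{|R(z,u)|}{A(z,u)}\le2.\tag{2}$$
So (1) gives
$$\sum_{z,v,c}\frac{H(z,v,c)^2}{1+j(z,v,c)}\le4\,(10N+\Sigma_1+\Sigma_2+\Sigma_3).\tag{3}$$
In each $\Sigma_i$ we group the terms by $w$ and by the $w$-class $\mathcal C$ of the simple flip $e=(z,z^{u,c})$. Every such class has $s(\mathcal C)=1$.

*The sum $\Sigma_1$.* Here $\mathcal C$ has type II and size $A(z,w)$. It has exactly one member in which $w$ has color $c$. This member is $e'=(z',(z')^{u,c})$, where $z'=z^{w,c}$.

Since $w$ is not adjacent to $u$, passing from $z$ to $z'$ changes neither $A(\cdot,u)$ nor $R(\cdot,u)$. For $v\in\Gamma(w)$, we have $1+j(z,v,c)=j(z',v,c)$. Define
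$$\kappa(e',w):=\frac1{A(z',u)}\sum_{v\in R(z',u)\cap\Gamma(w)}\frac1{j(z',v,c)}.$$
By Observation 17 with $\mathcal C'=\{e'\}$, the class contributes at most
$$\frac{\kappa(e',w)}{|\mathcal C|}\sum_{e\in\mathcal C}g(e)^2\le\kappa(e',w)\big(2g(e')^2+3D(\mathcal C)\big).$$
Fix $e'$ and sum $\kappa(e',w)$ over the vertices $w$ with $z'(w)=c$. Each $v$ then occurs at most $j(z',v,c)$ times, so by (2) the total is at most $2$. Hence
$$\Sigma_1\le4N+6D.$$

*The sum $\Sigma_2$.* Here $u$ is the only neighbor of $w$ that has an active color of $e$. So $\mathcal C$ has type V and size $A(z,w)$, and its member $e^*$ has support $\{u,w\}$. By (2) and Observation 17, the class contributes at most
$$\frac2{|\mathcal C|}\sum_{e\in\mathcal C}g(e)^2\le4g(e^*)^2+6D(\mathcal C).$$
A flip with a two-vertex support arises as $e^*$ at most twice, and it has weight $1/4$ in $N$. Hence
$$\Sigma_2\le32N+6D.$$

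*The sum $\Sigma_3$.* Here $\mathcal C$ has type IV. Its members correspond to the colors in $L(z,w)\setminus\{c\}$. Fix one member $e=(z,z^{u,c})$ that occurs in $\Sigma_3$. Put $a=A(z,u)$ and $a'=A(z,w)$, so that $|\mathcal C|=a'-1$ and $a'\ge2a\ge4$.

Let $M$ be the set of colors absent from $\Gamma(u)\setminus\{w\}$ in $z$. Then $|M|\le a+1$. The set $M$ contains $c$ and $z(u)$, and no member of $\mathcal C$ gives either of these colors to $w$. So at most $a-1$ members give $w$ a color in $M$.

Let $\mathcal C'$ consist of the remaining members. Then $|\mathcal C'|\ge a'-a\ge|\mathcal C|/2$. Each $e'=(z',(z')^{u,c})$ in $\mathcal C'$ satisfies
$$w\in R(z',u)\quad\text{and}\quad A(z',u)=|M|\le a'.$$
By (2) and Observation 17, the class contributes at most
$$\frac2{a'}\sum_{e\in\mathcal C}g(e)^2\le\frac2{a'}\Big(4\sum_{e'\in\mathcal C'}g(e')^2+6D(\mathcal C)\Big)\le8\sum_{e'\in\mathcal C'}\frac{g(e')^2}{A(z',u)}+3D(\mathcal C).$$
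A given $e'$ is charged only for $w\in R(z',u)$. Applying (2) once more gives
$$\Sigma_3\le16N+3D.$$

Substituting the three bounds into (3) proves the lemma. $\square$

### 4.4 Proof of Theorem 3

We first collect all the errors.

**LEMMA 19.** *We have*
$$\sum_u\|h_u\|^2\le2N\qquad\text{and}\qquad\Big\|\sum_uh_u\Big\|^2\le2000N+500D.$$

PROOF. For the first bound, write $A=A(z,u)$. By Lemma 13, a given simple flip $(z,z^{u,c})$ occurs in the type IV error of at most $2|R(z,u)|\le4(A-1)$ flips. Since $4(A-1)/A^2\le1$, type IV contributes at most $N$.

In type VI, Cauchy–Schwarz gives
$$h_u(e)^2\le2\sum_{z\in\{x,y\}}\frac1{A(z,u)}\sum_{d\in L(z,u)}g(z,z^{u,d})^2.$$
Given $(z,u)$, the flip $e$ or its reverse is $\phi(z,u,c)$ for a color $c$ repeated on $\Gamma(u)$. So there are at most $2(A-1)$ choices of $e$, and each has $|S(e)|\ge3$. Type VI therefore contributes at most $4N/9$. This proves the first bound.

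For the second bound, define
$$J(z,v,c):=\frac1{A(z,v)}\sum_{d\in L(z,v)}g(z,z^{v,d})\quad\text{if }j(z,v,c)\ge2,$$
and $J(z,v,c):=0$ otherwise. By Observation 11 and Cauchy–Schwarz, $\sum_{z,v,c}J(z,v,c)^2\le N$.

Let $e=(x,y)$ be a flip. By Lemma 13,
$$\sum_uh_u(e)\le\sum_{z\in\{x,y\}}\ \sum_{v\in S(e)}\big(H(z,v,c)+J(z,v,c)\big),$$
where $c$ denotes the active color other than $z(v)$. The right side has $4|S(e)|$ terms. Each triple $(z,v,c)$ occurs for exactly two flips, namely $\phi(z,v,c)$ and its reverse. Their support has at least $1+j(z,v,c)$ vertices. So Cauchy–Schwarz and Lemma 18 give
$$\Big\|\sum_uh_u\Big\|^2\le8\sum_{z,v,c}\frac{H(z,v,c)^2+J(z,v,c)^2}{1+j(z,v,c)}\le8\,(249N+60D).\qquad\square$$

PROOF OF THEOREM 3. By Lemma 15 and convexity,
$$n\,\mathcal E(PF)\le\sum_u\|Q_ug+Q_uh_u\|^2.$$
The function $h_u$ vanishes on classes of type V. On every other class the weight $|S(e)|^{-2}$ is constant, so $Q_u$ acts there as an orthogonal projection. Thus $\langle Q_ug,Q_uh_u\rangle=\langle Q_ug,h_u\rangle$ and $\|Q_uh_u\|\le\|h_u\|$. It follows that
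$$n\,\mathcal E(PF)\le\sum_u\|Q_ug\|^2+2\Big\langle g,\sum_uh_u\Big\rangle+2\sum_u\langle Q_ug-g,h_u\rangle+\sum_u\|h_u\|^2.$$
By Lemmas 16 and 19, the first term is at most $(n+6)N-D$ and the last is at most $2N$. The middle terms satisfy
$$2\Big\langle g,\sum_uh_u\Big\rangle\le1000N+\frac1{1000}\Big\|\sum_uh_u\Big\|^2\le1002N+\frac D2,$$
$$2\sum_u\langle Q_ug-g,h_u\rangle\le\frac12\sum_u\|Q_ug-g\|^2+2\sum_u\|h_u\|^2\le\frac D2+4N.$$
The terms in $D$ cancel, leaving $n\,\mathcal E(PF)\le(n+1014)N$. $\square$

## 5. TECHNICAL LEMMAS

### 5.1 Proof of Lemma 6

We have $m_t=P^tm_0$, and $\nabla m_0(e)=|S(e)|$ for every flip. So $\mathcal E(m_0)$ is the number of flips, which is at most $nk|\Omega|$. Theorem 3 gives
$$\mathcal E(m_t)\le nk|\Omega|\,e^{1014t/n}.$$
If $X_0\neq X_1$, then $(X_0,X_1)$ is a simple flip. Each simple flip occurs with probability at most $1/(n|\Omega|)$. The lemma follows. $\square$

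In particular, for $k\le n^{1/20}$, $t\le T$ and $X_0\sim\pi$,
$$\mathrm E\,|m_t(X_0)-m_t(X_1)|^2\le n^{0.16}.\tag{4}$$

### 5.2 Proof of Lemma 7

We apply the complete monotonicity argument after restricting, with a smooth cutoff, to starts of small bias.

Let $b(x)$ be the bias of $P^T(x,\cdot)$, and let $\delta=n^{0.9}$. Define
$$\chi(x):=\min\{1,\max\{0,\,2-b(x)/\delta\}\},\qquad q:=\mathrm E_\pi\chi^2.$$
Since $\pi(b<\delta)\le q$, it suffices to show that $q<n^{-0.1}$. Suppose not.

Start the chain from $\pi$. We have $|b(x)-b(y)|\le|m_T(x)-m_T(y)|$, so (4) gives
$$\eta:=\mathrm E(\chi(X_0)-\chi(X_1))^2\le n^{-1.64}.$$
Expand $\chi$ in eigenfunctions of $P$, and use $1-\lambda^T\le T(1-\lambda)$ for $\lambda\in[0,1]$. This yields
$$\mathrm E(\chi(X_0)-\chi(X_T))^2\le T\eta\le n^{-0.6}.\tag{5}$$

Let $\psi_{v,c}(x):=\mathbf 1[x(v)=c]-1/k$, and define
$$K(x,y):=\sum_{v,c}\psi_{v,c}(x)\psi_{v,c}(y)=|\{v:x(v)=y(v)\}|-\frac nk,$$
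$$r_t:=\mathrm E\big[\chi(X_0)\chi(X_t)K(X_0,X_t)\big]=\sum_{v,c}\langle\chi\psi_{v,c},\,P^t(\chi\psi_{v,c})\rangle_\pi.$$
The last expression shows that $r_t$ is the $t$-th moment of a finite positive measure on $[0,1]$. By Jensen's inequality, $r_T\ge r_0(r_1/r_0)^T$.

Put $n':=n(1-1/k)\ge2n/3$. Then $r_0=qn'$. One step changes at most one vertex, so
$$r_1\ge(n'-1)\,\mathrm E[\chi(X_0)\chi(X_1)]=(n'-1)(q-\eta/2).$$
Since $\eta/q\le n^{-1.54}$, we get $r_1/r_0\ge1-2/n\ge e^{-3/n}$ for large $n$. Therefore
$$r_T\ge\tfrac23\,q\,n^{0.9997}.\tag{6}$$

On the other hand, $\mathrm E[K(x,X_T)\mid X_0=x]\le b(x)$, and $b(x)\le2\delta$ wherever $\chi(x)>0$. Using $|K|\le n$, Cauchy–Schwarz and (5), we find
$$r_T\le\mathrm E\big[\chi(X_0)^2K(X_0,X_T)\big]+n\sqrt q\,n^{-0.3}\le q\,(2n^{0.9}+n^{0.75}).$$
This contradicts (6) for large $n$. $\square$

### 5.3 Proof of Lemma 8

Every color count $f$ satisfies $|P^tf(x)-P^tf(y)|\le|m_t(x)-m_t(y)|$.

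Start the chain at $x$ and consider the martingale $P^{T-t}f(X_t)$, for $0\le t\le T$. Given $X_t$, the variance of its next value is at most the mean square distance of that value from $P^{T-t-1}f(X_t)$. Summing over $t$ gives
$$\mathrm{Var}(f(X_T)\mid X_0=x)\le\nu(x):=\sum_{t=0}^{T-1}\mathrm E\big[\,|m_{T-t-1}(X_t)-m_{T-t-1}(X_{t+1})|^2\ \big|\ X_0=x\big].$$
The quantity $\nu(x)$ does not depend on $f$. By (4) and stationarity, $\mathrm E_\pi\nu\le Tn^{0.16}\le n^{1.2}$. Markov's inequality gives $\pi(\nu>n^{1.3})\le n^{-0.1}$. $\square$

### 5.4 Proof of Lemma 9

Let $\mu_v$ be the marginal of $\mu$ at $v$. The bias equals $\sum_{v,c}\max\{0,\mu_v(c)-1/k\}$. Hence there are a color $c_0$ and a set $W\subseteq V$ with
$$\sum_{v\in W}\big(\mu_v(c_0)-1/k\big)\ge\delta/k.$$
Let $f_c$ count the vertices of $W$ with color $c$. The $k$ means $\mathrm E_\mu f_c$ have average $|W|/k$, and the largest exceeds this by at least $\delta/k$. When they are sorted, two consecutive means therefore differ by at least $\delta/k^2$. Let $I$ be the set of colors above this gap, so that $0<|I|<k$.

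Let $E_I$ be the event that $f_c>f_{c'}$ for all $c\in I$ and $c'\notin I$. It occurs whenever every $f_c$ differs from its mean by less than $\delta/(2k^2)$. Chebyshev's inequality and a union bound give
$$\mu(E_I)\ge1-4k^5s/\delta^2.$$

The events $E_{I'}$ with $|I'|=|I|$ are disjoint, and there are at least $k$ of them. They are equally likely under $\pi$, which is invariant under permutations of the colors. So $\pi(E_I)\le1/k$. $\square$

**REMARK 20.** Theorem 1 also holds for the Metropolis dynamics, which proposes a uniform color at a uniform vertex and accepts it if it is available. This case does not need Theorem 3. Using the same proposal in two copies multiplies their expected Hamming distance by at most $1+2\Delta/(kn)$ per step, which gives Lemma 6 directly. With the other colors fixed, the update at $u$ is a convex combination of $P_u$ and the identity. So the kernel is again symmetric with eigenvalues in $[0,1]$, and the rest of the proof is unchanged.

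## 6. MATCHING UPPER BOUNDS AND RANDOM GRAPHS

Corollary 2 follows from Theorem 1 and the next result.

**THEOREM 21** (Boban et al. [2, Theorem 1.1]). *For every $\epsilon>0$ there are $\Delta_0$ and $C_\epsilon$ such that the following holds. If $\Delta\ge\Delta_0$, $k\ge(1+\epsilon)\Delta$ and $\theta\in(0,1)$, then from any proper coloring the heat-bath Glauber dynamics comes within total variation distance $\theta$ of $\pi$ in at most $C_\epsilon n\log(2n/\theta)$ steps.*

PROOF OF COROLLARY 2. For the first part, take $C\ge\max\{\Delta_0,n_0,3\}$ and apply Theorems 1 and 21.

For the second part, Chernoff's bound gives
$$\Pr\big(|\Delta-pn|>\epsilon pn/3\big)\le2n\,e^{-\Omega(\epsilon^2pn)},$$
which is $o(1)$ when $C$ is large enough. Outside this event, $\Delta$ tends to infinity with $n$, and
$$k\ge(1+\epsilon)pn\ge(1+\epsilon/3)^2pn\ge(1+\epsilon/3)\Delta.$$
The first part now applies with $\epsilon/3$ in place of $\epsilon$. $\square$
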